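\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tar}{\mathsf{L}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\dec}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
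\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Cycle Surrogates: Which Pairwise Losses Have Linear\\
Rates for Classification and Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate losses that are sums over pairs of labels are explicit and easy to
sample. Mohri and Zhong (2026) state that a smooth convex loss of this kind, the
linear-core sum loss, has a linear $\cH$-consistency bound in multi-class
classification and structured prediction. We show that this fails for every
number of classes $n\ge3$: no convex pairwise loss that treats the labels
symmetrically improves on the square-root rate. We then obtain the linear bound
by giving up symmetry. Our \emph{cycle surrogates} compare each label with its
successor in a fixed cyclic order. They have $n$ terms, are convex and
$C^\infty$ with a smoothness constant independent of $n$, and satisfy the linear
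bound with constant $1$ under $\argmax$ decoding for every target loss. The
cycle cannot be avoided. For the zero-one loss, the best rate of a convex
pairwise loss on a connected comparison graph is linear if the graph is
Hamiltonian, and is exactly the square root otherwise, whatever the decoder. We
deduce this from a general criterion in terms of the facets of the polytope of
target loss vectors. Finally, for Hamming-type targets we extend the linear bound
to factor-graph hypothesis sets, which are not complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A consistency bound converts the error of a learner on a surrogate loss into its
error on the target loss. The conversion is linear for consistent polyhedral
surrogates, and it costs a square root for smooth surrogates with positive
curvature \citep{bartlett2006,frongillo2021,mao2024}. \citet{cao2025} showed
that smoothness alone is no obstacle. Their losses are smooth and have linear
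bounds, but in general both the loss and its decoder are defined through an
auxiliary optimization problem over all predictions.

\citet{mohri2026} aim at more: a smooth convex loss in closed form, decoded by
$\argmax$, and made of terms that each involve one margin $h(x,i)-h(x,j)$, so
that a stochastic gradient needs only two scores. They insert a function that is
affine near the origin, a \emph{linear core}, into the sum loss of
\citet{weston1998}. They state linear bounds for binary classification,
multi-class classification and structured prediction (their Theorems~3.4, 4.4
and~5.3). The binary theorem is correct. The other two are false, as we show
below. This leaves open whether any pairwise loss has a linear rate beyond two
classes.

We construct such losses, and we determine exactly which sets of pairwise
comparisons allow a linear rate. Table~\ref{tab:comparison} places the
construction among earlier ones.

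\begin{table}[h]
\centering
\caption{Convex surrogates for $n\ge3$ classes.}
\label{tab:comparison}
\vspace{2pt}
\begin{tabular}{lccl}
\toprule
Loss & Smooth & Scores per term & Rate\\
\midrule
Constrained hinge & No & All, via the constraint & Linear\\
Convolutional Fenchel--Young & Yes & All & Linear\\
Linear-core sum loss & Yes & $2$ & Square root at best (Cor.~\ref{cor:symmetric})\\
\midrule
Cycle surrogate & Yes ($C^\infty$) & $2$ & Linear (Thm.~\ref{thm:cycle})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions and organization.}
Section~\ref{sec:pre} fixes notation. The results then come in three parts.
\begin{itemize}
\item \emph{Multi-class classification (Section~\ref{sec:multi}).} We give a
three-class counterexample for the sum loss. We then prove that the cycle
surrogate satisfies the linear bound, with constant $1$, for every target loss
(Theorem~\ref{thm:cycle}). It has $n$ terms, where the structured sum loss has
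$n(n-1)$.
\item \emph{Characterization of linear rates (Section~\ref{sec:char}).} A
comparison graph supports a rate better than the square root if and only if it
is Hamiltonian, and it then supports a linear rate (Theorem~\ref{thm:graphs}).
The lower bound covers all nonnegative convex losses on the graph and all
decoders, with no assumption of smoothness, curvature or symmetry. It follows
from a criterion that also covers higher-order terms and other targets
(Theorem~\ref{thm:facets}).
\item \emph{Structured prediction (Section~\ref{sec:struct}).} For targets that
add over positions, we prove the linear bound for every hypothesis set that
contains the additive scores (Theorem~\ref{thm:struct}). For pairwise graphical
models of any treewidth, the loss is computed exactly in polynomial time.
\end{itemize}
Section~\ref{sec:related} compares these results with earlier work and describes
their limits.

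\section{Preliminaries}
\label{sec:pre}

Let $\cX$ be the input space and $\cY=\{1,\dots,n\}$ the label set, with
$n\ge2$. A hypothesis $h\colon\cX\times\cY\to\R$ predicts
$\hh(x)\in\argmax_j h(x,j)$, with ties broken by any fixed rule. The target loss
is $\tar(h,x,y)=\ell(\hh(x),y)$, where $\ell\colon\cY\times\cY\to[0,1]$. For a
hypothesis set $\cH$, write $\cH(x)=\{h(x,\cdot):h\in\cH\}$. We call $\cH$
\emph{complete} if $\cH(x)=\R^n$ for every $x$. This is the ``symmetric and
complete'' assumption of \citet{awasthi2022b} and \citet{mohri2026}. The set of
all measurable functions satisfies it. We write $e_1,\dots,e_n$ for the standard
basis, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

\paragraph{$\cH$-consistency bounds.}
For a loss $L$, let $\cC_L(h,x)=\E[L(h,x,y)\mid x]$ and
$\cE_L(h)=\E_x[\cC_L(h,x)]$. Their infima over $h\in\cH$ are $\cC^*_L(\cH,x)$
and $\cE_L^*(\cH)$. The \emph{minimizability gap} is
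$\cM_L(\cH)=\cE^*_L(\cH)-\E_x[\cC_L^*(\cH,x)]$. We abbreviate
\begin{equation}
\label{eq:regret}
\cR_L(h)=\cE_L(h)-\cE_L^*(\cH)+\cM_L(\cH)
=\E_x\bigl[\cC_L(h,x)-\cC_L^*(\cH,x)\bigr],
\end{equation}
and call the integrand the \emph{conditional regret}. Following
\citet{awasthi2022a}, a nondecreasing function $\Gamma$ is an
\emph{$\cH$-consistency bound} for $L$ if $\cR_\tar(h)\le\Gamma(\cR_L(h))$ for
all $h\in\cH$ and all distributions. We say that $L$ has \emph{at best a
square-root rate} if, for some $c>0$, every such $\Gamma$ satisfies
$\Gamma(\epsilon)\ge c\sqrt\epsilon$ for all small $\epsilon>0$.

\paragraph{Convex analysis.}
We use the following standard facts about finite convex functions on a Euclidean
space. The first three are in \citet[Sections~8, 16, 23 and~24]{rockafellar1970}.
\begin{itemize}
\item[(F1)] A convex function that is not coercive is bounded above on some ray.
A convex function that is bounded above on a ray with direction $e$ is
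nonincreasing in the direction $e$ at every point.
\item[(F2)] Subdifferentials are nonempty, convex and locally bounded, and have
closed graph. They obey the sum rule and the chain rule for linear maps.
\item[(F3)] Let $\Pi_i$ be the orthogonal projection on a subspace $U_i$, and let
$D=\sum_iD_i\circ\Pi_i$ with $D_i\colon U_i\to\R$ convex. The conjugates satisfy
$D^*(\theta)=\inf\{\sum_iD_i^*(\theta_i):\theta_i\in U_i,\ \sum_i\theta_i=\theta\}$,
and the infimum is attained when it is finite.
\item[(F4)] A convex function on an interval has a second-order Taylor expansion
at almost every point. This follows from Lebesgue's differentiation theorem for
monotone functions.
\end{itemize}

\section{Multi-Class Classification}
\label{sec:multi}

\subsection{A Counterexample for Sum Losses}

The sum loss with base $\phi$ is
$L^{\rm sum}(h,x,y)=\sum_{j\ne y}\phi(h(x,y)-h(x,j))$. One of the linear-core
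functions of \citet{mohri2026}, the one-sided exponential one, is
\[
\phi(z)=2-z\quad(z\le1),\qquad \phi(z)=e^{1-z}\quad(z>1).
\]
Their Theorem~4.4 states that $\cR_\tar(h)\le\cR_{L^{\rm sum}}(h)$ for the
zero-one target and complete $\cH$. For this target, their Theorem~5.3 reduces
to the same statement.

\begin{proposition}
\label{prop:counter}
Let $n=3$, let $\cH$ be complete, and take the zero-one target and the base
$\phi$ above. For each $0<t\le1/100$ there are a distribution and $h\in\cH$ with
$\cR_\tar(h)=2t$ and $\cR_{L^{\rm sum}}(h)\le65t^2<2t$.
\end{proposition}

\begin{proof}
Concentrate the distribution on one input, with scores $v=(\mu,\mu,0)$, where
$\mu=1+\log2$. By symmetry we may assume that label $2$ is predicted. Take the
label probabilities $p=(\frac25+t,\frac25-t,\frac15)$. The target regret is $2t$.

Let $C$ be the conditional surrogate error as a function of the scores. Since
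$\phi'(0)=\phi'(-\mu)=-1$ and $\phi'(\mu)=-\frac12$,
\[
\partial_1C(v)=-\tfrac32p_1+p_2+p_3=-\tfrac52t,\qquad
\partial_2C(v)=\tfrac52t.
\]
The function $C$ is invariant under a common shift of the scores, so we may keep
the third score at $0$. Put $D(\delta)=\phi(\mu+\delta)-\phi(\mu)-\phi'(\mu)\delta$.
Keep the terms $p_i\phi(v_i-v_3)$, $i=1,2$, and bound all other terms below by
their tangents. This gives
\[
C(v)-C\bigl(v+(\delta_1,\delta_2,0)\bigr)
\le\sum_{i=1}^2\bigl(\tfrac52t|\delta_i|-0.39\,D(\delta_i)\bigr).
\]
We have $D''\ge\frac14$ on $(-\log2,\log2)$, so $D(\delta)\ge\delta^2/8$ there.
By convexity, $D(\delta)\ge|\delta|(\log2)/8$ outside this interval. Each summand
is therefore negative outside the interval, and at most
$2(\frac52t)^2/0.39<32.5\,t^2$ inside it.
\end{proof}

The step that fails in \citet{mohri2026} is the exchange of the infimum with the
sum over pairs. The optimal margins of the different pairs have compatible
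signs, but their sizes need not add up around a triangle.

\subsection{Cycle Surrogates}

We keep the linear core and change the pairs. A \emph{core function} is a convex
nondecreasing $\psi\colon\R\to\R_+$ with $\psi(z)=\psi(0)+z$ for all $z\ge-1$.
One example is $z\mapsto\phi(-z)$, with $\phi$ as above. Another is
\begin{equation}
\label{eq:g}
\psi_\infty(z)=z+2+g(-1-z),\qquad
g(s)=\begin{cases}s\,e^{-1/s},&s>0,\\0,&s\le0.\end{cases}
\end{equation}
Indeed, $g$ is $C^\infty$, and for $s>0$ we have $g(s)\ge s-1$,
$g'(s)=(1+1/s)e^{-1/s}\in[0,1]$ and $g''(s)=s^{-3}e^{-1/s}\in[0,27e^{-3}]$.

Fix a permutation $\sigma$ of $\cY$ that consists of a single cycle, for example
$\sigma(j)=j+1$ modulo $n$. The \emph{cycle surrogate} is
\begin{equation}
\label{eq:cycle}
L^{\rm cyc}(h,x,y)=\sum_{j\in\cY}\ell(j,y)\,\psi\bigl(h(x,j)-h(x,\sigma(j))\bigr).
\end{equation}
For $n=2$ and the zero-one target, this is a one-sided linear-core margin loss.

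Section~\ref{sec:char} needs a slightly larger family. Let $Q$ be an irreducible
stochastic matrix on $\cY$ with stationary distribution $\pi$. Define
\begin{equation}
\label{eq:markov}
z^Q_j(v)=n\pi_j\sum_iQ_{ji}(v_j-v_i),\qquad
L^Q(h,x,y)=\sum_j\ell(j,y)\,\psi\bigl(z_j^Q(h(x,\cdot))\bigr).
\end{equation}
The cycle surrogate is the case $Q_{j,\sigma(j)}=1$.

\begin{proposition}[Convexity and smoothness]
\label{prop:smooth}
The loss $L^Q$ is convex in $h(x,\cdot)$, and it is $C^\infty$ if $\psi$ is. If
$\psi'$ is $\beta$-Lipschitz, then the gradient of $L^{\rm cyc}$ with respect to
$h(x,\cdot)$ is $4\beta$-Lipschitz, for every $n$.
\end{proposition}

\begin{proof}
The loss is the composition of the linear map $z^Q$ with the separable convex
function $z\mapsto\sum_j\ell(j,y)\psi(z_j)$. The gradient of the latter is
$\beta$-Lipschitz. For the cycle, $z^Q$ is the identity minus a permutation
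matrix, so its norm is at most $2$.
\end{proof}

\subsection{Linear \texorpdfstring{$\cH$}{H}-Consistency Bound}

The next lemma is a version of the two-coordinate argument used for the
sum-to-zero losses of \citet{lee2004}; see \citet{pires2013} and
\citet{awasthi2022b}.

\begin{lemma}
\label{lem:exchange}
Let $\psi$ be a core function, let $c\in\R_+^n$, and put
$J(z)=\sum_jc_j\psi(z_j)$. If $\sum_jz_j\ge0$ and $z_r\ge-1$, then
\[
J(z)-\inf_{z'\in\one^\perp}J(z')\ge(1+z_r)\bigl(c_r-\min_jc_j\bigr).
\]
\end{lemma}

\begin{proof}
Lowering a coordinate does not increase $J$. It is therefore enough to achieve
the stated decrease with a vector that has the same sum as $z$. Let $j$ minimize
$c_j$. If $c_r=c_j$, keep $z$. Otherwise there are two cases.

If $z_j\ge-1$, subtract $1+z_r$ from coordinate $r$ and add it to coordinate
$j$. Both stay in $[-1,\infty)$, so $J$ decreases by exactly $(1+z_r)(c_r-c_j)$.

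If $z_j<-1$, swap the two coordinates. Then $J$ decreases by
$(c_r-c_j)(\psi(z_r)-\psi(z_j))$, and
$\psi(z_r)-\psi(z_j)\ge\psi(z_r)-\psi(-1)=1+z_r$.
\end{proof}

\begin{theorem}[Linear $\cH$-consistency bound]
\label{thm:cycle}
Let $\cH$ be complete, let $\ell$ be any target and let $\psi$ be any core
function. Let $L$ be $L^{\rm cyc}$, or more generally $L^Q$. Then, for every
distribution and every $h\in\cH$,
\[
\cE_\tar(h)-\cE^*_\tar(\cH)+\cM_\tar(\cH)\le\cE_L(h)-\cE_L^*(\cH)+\cM_L(\cH).
\]
\end{theorem}

\paragraph{Proof idea.}
The margins along a cycle satisfy only one relation: they sum to zero. So any
two of them can be traded against each other while all the others stay fixed.
This is not possible for the margins of a complete graph on four or more
labels, and on three labels the sum loss uses each margin in both directions.

\begin{proof}
\textbf{Step 1: Change of variables.}
Since $\pi^\top Q=\pi^\top$, the map $z^Q$ takes values in $\one^\perp$. Since
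$Q$ is irreducible, $\pi$ is positive and the kernel of $z^Q$ is $\R\one$. Hence
$z^Q$ maps $\R^n$ onto $\one^\perp$. Fix $x$, and put $c_j=\E[\ell(j,y)\mid x]$
and $z=z^Q(h(x,\cdot))$. Then $\cC_L(h,x)=J(z)$, and completeness gives
$\cC_L^*(\cH,x)=\inf_{\one^\perp}J$.

\textbf{Step 2: Conclusion.}
The label $r=\hh(x)$ has a maximal score, so $z_r\ge0$ by \eqref{eq:markov}. By
Lemma~\ref{lem:exchange}, the conditional regret of $L$ is at least
$c_r-\min_jc_j$. This is the conditional regret of $\tar$. Take expectations and
use \eqref{eq:regret}.
\end{proof}

\begin{remark}[Bounded scores]
Suppose that $\psi$ is constant on $(-\infty,-a]$. Then the theorem holds for
$L^{\rm cyc}$ as soon as $\cH(x)\supseteq[-an/2,an/2]^n$ for all $x$. To see
this, take $z\in\one^\perp$. Raise to $-a$ the coordinates that are below $-a$,
and lower the others, not past $-a$, to restore the zero sum. This does not
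increase $J$. The resulting margins come from scores with
$v_{\sigma(j)}\le v_j+a$ for all $j$, and a shift of these scores lies in the
cube. So $\cC_L^*(\cH,x)$ is unchanged.
\end{remark}

\begin{remark}[Sampling]
\label{rem:sampling}
The gradient of one uniformly chosen term of \eqref{eq:cycle} is an unbiased
estimate of the gradient of $L^{\rm cyc}/n$. It uses two scores. For linear
scores with feature vectors of norm at most $R$, its norm is at most $2R$. The
constant in the linear bound for this normalized loss is $n$.
\end{remark}

\section{Characterization of Linear Rates}
\label{sec:char}

We now show that a spanning cycle is necessary. The proof uses only the geometry
of the target, so we give it for a general class of targets and specialize in
Section~\ref{sec:graphs}.

\subsection{Decomposable Losses}

Write $\ell_r=\ell(r,\cdot)\in\R^n$. The \emph{loss polytope} is
$P=\operatorname{conv}\{\ell_r:r\in\cY\}$. Let $Z$ be the span of the differences
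$\ell_r-\ell_{r'}$, and assume $d=\dim Z\ge1$. For each facet $F$ of $P$, fix an
inner normal $a_F\in Z$, so that $F$ is the set of minimizers of
$\ip{a_F}{\cdot}$ on $P$. We call the target \emph{balanced} if all predictions
tie under some probability vector $u$ with positive entries, that is,
$u\in Z^\perp$. The zero-one, Hamming, Kendall and Spearman losses are balanced,
with $u$ uniform.

Let $V$ be a Euclidean space of scores of dimension $d$. Let $U_1,\dots,U_m$ be
subspaces of $V$, with orthogonal projections $\Pi_i$, and write
$\cU=\bigcup_iU_i$. A loss $L\colon V\to\R^n_+$ is \emph{decomposable} if
\[
L_y(v)=\sum_{i=1}^mf_{y,i}(\Pi_iv)
\quad\text{with each $f_{y,i}\colon U_i\to\R$ convex.}
\]
A \emph{decoder} is any map $\dec\colon V\to\cY$. For $p\in\R_+^n$, put
\[
B(p)=\inf_v\ip p{L(v)},\qquad R_L(v,p)=\ip p{L(v)}-B(p),\qquad
R_\ell(r,p)=\max_{r'}\ip p{\ell_r-\ell_{r'}}.
\]
All three are positively homogeneous in $p$. The calibration function
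\citep{steinwart2007} is the nondecreasing function
\[
T(t)=\inf\bigl\{R_L(v,p):v\in V,\ p\text{ a probability vector},\
R_\ell(\dec(v),p)\ge t\bigr\}.
\]
These quantities control $\cH$-consistency for any hypothesis set that attains
all of $V$ at each input. If $R_\ell(\dec(v),p)\le cR_L(v,p)$ for all $v$ and
$p$, then $\Gamma(\epsilon)=c\epsilon$ is a bound, by \eqref{eq:regret}. In the
other direction, distributions concentrated on one input show that every bound
satisfies $\Gamma(\epsilon)\ge t$ whenever $\epsilon>T(t)$. So if
$T(t)=O(t^2)$ as $t\downarrow0$, the loss has at best a square-root rate.

\begin{theorem}[Facet criterion]
\label{thm:facets}
For a balanced target, the following are equivalent.
\begin{itemize}
\item[(i)] Some decomposable loss and decoder satisfy
$\limsup_{t\downarrow0}T(t)/t^2=\infty$.
\item[(ii)] Some decomposable $C^\infty$ loss with Lipschitz gradient, and some
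decoder, satisfy $R_\ell(\dec(v),p)\le cR_L(v,p)$ for a constant $c$ and all $v$
and $p$.
\item[(iii)] Some linear isomorphism $Z\to V$ maps every facet normal $a_F$ into
$\cU$.
\end{itemize}
\end{theorem}

\paragraph{Proof idea.}
It is clear that (ii) implies (i). The main implication is from (i) to (iii).
Move the distribution from $u$ along $a_F$, so that exactly the predictions in
$F$ stay tied. At almost every point of this ray, $B$ has finite curvature along
the ray. If the corresponding direction in $V$ lies in no single $U_i$, then a
move along the ray splits into pieces that belong to different terms of the
loss. Each piece still has a quadratic surrogate cost, and each piece breaks the
tie. This forces $T(t)=O(t^2)$.

\subsection{Necessity}

Fix a decomposable loss and a decoder. Let $p$ be a positive probability vector.
Call $q\in\R^n$ \emph{small at $p$} if $|q_y|\le p_y/2$ for all $y$. Define the
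seminorm
\[
\omega_p(q)=\max\bigl\{\ip q{\ell_{r''}-\ell_{r'}}:
R_\ell(r',p)=R_\ell(r'',p)=0\bigr\}.
\]
It measures how strongly $q$ breaks the ties at $p$. The kernel of $\omega_u$ is
$Z^\perp$. We will use the identity
\begin{equation}
\label{eq:second}
R_L(v,p+q)+R_L(v,p-q)=2R_L(v,p)+2B(p)-B(p+q)-B(p-q).
\end{equation}

\begin{lemma}
\label{lem:ties}
Let $q$ be small at $p$, with $\omega_p(q)>0$. Then, for every $v\in V$,
\[
\max\{R_L(v,p+q),\,R_L(v,p-q)\}\ge\tfrac12\,T\bigl(\omega_p(q)/4\bigr).
\]
In particular, if $T>0$ on $(0,\infty)$, then $B(p+q)+B(p-q)<2B(p)$.
\end{lemma}

\begin{proof}
Let $r=\dec(v)$, and let $r',r''$ attain $\omega_p(q)$. Then
\[
R_\ell(r,p+q)+R_\ell(r,p-q)
\ge\ip{p+q}{\ell_r-\ell_{r'}}+\ip{p-q}{\ell_r-\ell_{r''}}
=2R_\ell(r,p)+\omega_p(q).
\]
So one of the two target regrets is at least $\omega_p(q)/2$. The vectors
$p\pm q$ have total mass in $[\frac12,2]$, and normalizing them gives the first
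claim. For the second, let $R_L(v,p)\to0$ in \eqref{eq:second}.
\end{proof}

A \emph{certificate at $p$} is a linear map $W\colon\R^n\to V$ such that $Wp=0$
and, for some $v\in V$, $We_y\in\partial L_y(v)$ for all $y$. Such a $v$
minimizes $\ip pL$. Conversely, every minimizer has a certificate, by (F2). The
argument on the kernel of $W$ in the next proof is due to
\citet{ramaswamy2016}.

\begin{lemma}
\label{lem:certificate}
Suppose that $T>0$ on $(0,\infty)$.
\begin{itemize}
\item[(a)] Every certificate $W$ at a positive $p$ satisfies
$\ker W\subseteq\ker\omega_p$.
\item[(b)] The function $\ip uL$ is coercive.
\item[(c)] There is exactly one certificate $W_0$ at $u$. It is onto, and its
kernel is $Z^\perp$.
\item[(d)] Certificates exist at all $p$ near $u$, and they converge to $W_0$ as
$p\to u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Wq=0$, and rescale $q$ so that it is small at $p$. Then $W(p\pm q)=0$,
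so the same $v$ is a minimizer at $p$, $p+q$ and $p-q$. Thus
$B(p+q)+B(p-q)=2B(p)$, and Lemma~\ref{lem:ties} gives $\omega_p(q)=0$.

(b) Suppose not. By (F1), $\ip uL$ is bounded above on a ray, say with direction
$e$. So is each $L_y$, since $L\ge0$ and $u>0$. Hence each $L_y$ is nonincreasing
along $e$. The limit $\bar L(v)=\lim_{t\to\infty}L(v+te)$ has finite,
nonnegative, convex coordinates. It is invariant along $e$, and it has the same
function $B$ as $L$. Restrict it to $e^\perp$ and repeat if necessary. We reach a
convex loss on a space of dimension less than $d$, with the same $B$, whose
$u$-average is coercive. This loss has a certificate at $u$ of rank less than
$d$, so its kernel contains some $q\notin Z^\perp$ that is small at $u$. As in
(a), $B(u+q)+B(u-q)=2B(u)$. This contradicts Lemma~\ref{lem:ties} for the
original loss.

(c) A certificate at $u$ exists by (b). Its kernel lies in $Z^\perp$ by (a), and
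its rank is at most $d$. So the kernel equals $Z^\perp$ and the map is onto.

For uniqueness, let $W$ be a certificate at $u$ with point $v$, and let $v'$ be
any minimizer of $\ip uL$. The numbers $L_y(v')-L_y(v)-\ip{We_y}{v'-v}$ are
nonnegative and have $u$-average zero. They all vanish, so
$We_y\in\partial L_y(v')$. Thus all certificates at $u$ can be based at one point
$v$, and they form a convex set.

Suppose that $W+E$ and $W-E$ are certificates at $u$, with $Ee_k\ne0$ for some
$k$. Then $W$ is a certificate too, so there is $q$ with $Wq=Ee_k$, and
$q\notin Z^\perp$. Let $p=u+\epsilon q$ with $|\epsilon|$ small. In the family
$(We_y)_y$, replace $We_k$ by $We_k-(\epsilon/p_k)Ee_k$, which still lies in
$\partial L_k(v)$. The $p$-weighted sum of the new family is
$Wp-\epsilon Ee_k=0$. So $v$ is a minimizer at $u$ and at both
$u\pm\epsilon q$, which contradicts Lemma~\ref{lem:ties}.

(d) If $p\ge u/2$, then $\ip pL\ge\frac12\ip uL$ is coercive. Its minimizers lie
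in the compact set $\{v:\ip u{L(v)}\le2\max_yL_y(0)\}$. By (F2), the
corresponding certificates are bounded, and each of their limit points as
$p\to u$ is a certificate at $u$. Now apply (c).
\end{proof}

Condition (i) implies that $T>0$ on $(0,\infty)$, because $T$ is nondecreasing.
The restriction of $W_0$ to $Z$ is then an isomorphism onto $V$. So the next
proposition shows that (i) implies (iii).

\begin{proposition}
\label{prop:rigidity}
If $\limsup_{t\downarrow0}T(t)/t^2=\infty$, then $W_0a_F\in\cU$ for every facet
$F$.
\end{proposition}

\begin{proof}
Suppose that $W_0a_F\notin\cU$. We show that $T(t)=O(t^2)$.

\textbf{Step 1: A typical point on the ray.}
Let $a=a_F-\ip{a_F}\one u$, so that $\ip a\one=0$ and $W_0a=W_0a_F$. The set
$\cU$ is closed, and $s\mapsto B(u+sa)$ is concave. By
Lemma~\ref{lem:certificate}(d) and (F4), we can fix a small $s>0$, a minimizer
$v$ at $p=u+sa$ and a certificate $W$ based at $v$ with three properties: $W$ is
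onto, the vector $w=Wa$ is not in $\cU$, and $t\mapsto B(p+ta)$ has a
second-order expansion at $0$. By \eqref{eq:second}, there is a constant $C$ such
that
\begin{equation}
\label{eq:along}
R_L(v,p\pm ta)\le Ct^2\qquad\text{for all small $t>0$.}
\end{equation}

\textbf{Step 2: Every direction in $\cU$ breaks the tie.}
The optimal predictions at $p$ are those with $\ell_r\in F$. Their differences
span $Z\cap a_F^\perp$. So $N=\ker\omega_p$ equals $Z^\perp+\R a$, which has
dimension $n-d+1$. By Lemma~\ref{lem:certificate}(a), $N$ contains $\ker W$,
which has dimension $n-d$. Since $w\ne0$, it follows that $WN=\R w$.

Let $M\colon V\to\R^n$ be a linear right inverse of $W$. A nonzero
$\theta\in\cU$ is not a multiple of $w$, so $M\theta\notin N$. The unit vectors
of $\cU$ form a compact set. Hence there is $\kappa>0$ such that
\begin{equation}
\label{eq:kappa}
\omega_p(M\theta)\ge\kappa\|\theta\|\qquad\text{for all $\theta\in\cU$.}
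\end{equation}

\textbf{Step 3: Regret as a convex conjugate.}
By (F2), $We_y=\sum_i\gamma_{y,i}$ with
$\gamma_{y,i}\in\partial f_{y,i}(\Pi_iv)\subseteq U_i$. For $\delta\in U_i$, put
\[
D_i(\delta)=\sum_yp_y\bigl[f_{y,i}(\Pi_iv+\delta)-f_{y,i}(\Pi_iv)
-\ip{\gamma_{y,i}}\delta\bigr],
\]
and let $D=\sum_iD_i\circ\Pi_i$. Each bracket is nonnegative and vanishes at
$\delta=0$. Hence $D_i^*\ge0$ and $D_i^*(0)=0$. Let $q$ be small at $p$. Since
$Wp=0$ and $p/2\le p+q\le2p$, every $\delta\in V$ satisfies
\[
\ip{Wq}\delta+\tfrac12D(\delta)\le\ip{p+q}{L(v+\delta)-L(v)}
\le\ip{Wq}\delta+2D(\delta).
\]
Changing signs and taking suprema over $\delta$, we get
\begin{equation}
\label{eq:sandwich}
2D^*\bigl(-\tfrac12Wq\bigr)\le R_L(v,p+q)\le\tfrac12D^*(-2Wq).
\end{equation}
Take $q=\mp2ta$. The left inequality and \eqref{eq:along} give
$D^*(\pm tw)\le2Ct^2$ for all small $t>0$.

\textbf{Step 4: Isolating one term.}
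Fix such a $t$. By (F3), $tw=\sum_i\theta_i$ with $\theta_i\in U_i$ and
$\sum_iD_i^*(\theta_i)\le2Ct^2$. Choose $k$ with $\|\theta_k\|\ge t\|w\|/m$.
Replacing some of the $\theta_i$ by zero cannot increase
$\sum_iD_i^*(\theta_i)$. So (F3) gives
\[
D^*(\theta_k)\le2Ct^2,\qquad D^*(tw-\theta_k)\le2Ct^2.
\]
The point $-\theta_k/2$ is the midpoint of $-tw$ and $tw-\theta_k$. By convexity,
$D^*\le2Ct^2$ at this point, and hence on the whole segment from $-\theta_k/2$ to
$\theta_k$.

\textbf{Step 5: Conclusion.}
Let $\theta\in U_k$ be the positive multiple of $\theta_k$ with norm
$t\|w\|/(4m)$, and let $q=M\theta$. Then $\|q\|=O(t)$, so $q$ is small at $p$
once $t$ is small enough. Both $\pm2\theta$ lie on the segment of Step~4. The
right inequality in \eqref{eq:sandwich} therefore gives
$R_L(v,p\pm q)\le Ct^2$. By Lemma~\ref{lem:ties} and \eqref{eq:kappa},
\[
T\Bigl(\frac{\kappa\|w\|}{16m}\,t\Bigr)\le2Ct^2
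\qquad\text{for all small $t>0$.}
\]
This contradicts the hypothesis.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof that (iii) implies (ii)]
Let $A\colon Z\to V$ be the isomorphism, and use $\xi=A^\top v\in Z\subseteq\R^n$
as the variable. Put $\xi^r=\ell_r-\ell_1$. For suitable constants $b_F$, the
polytope $P'=\operatorname{conv}\{\xi^r\}$ equals $\{\xi\in Z:\nu(\xi)\le0\}$,
where
\[
s_F(\xi)=b_F-\ip{a_F}\xi,\qquad\nu(\xi)=\max_Fs_F(\xi).
\]
Since $P'$ is bounded, there is $K$ such that
$\|\xi\|\le K(1+\max\{\nu(\xi),0\})$ on $Z$.

\textbf{Step 1: The decoder.}
There is $\eta>0$ with the following property: whenever $\nu(\xi)\le\eta$, there
is a vertex $\xi^r$ of $P'$ such that $s_F(\xi^r)=0$ for every $F$ with
$s_F(\xi)\ge-\eta$. Otherwise, take counterexamples with $\eta\to0$, and pass to
a convergent subsequence along which this family of facets is constant. The limit
lies in $P'$ and on every facet of the family. These facets thus meet in a
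nonempty face, which has a vertex, a contradiction. When $\nu(\xi)\le\eta$,
decode to the least such $r$. Otherwise decode to $1$.

\textbf{Step 2: The loss.}
With $g$ as in \eqref{eq:g}, define
\[
L_y=K(1+\eta)+\xi_y+\lambda\sum_Fg(s_F(\xi)).
\]
By convexity, $g(\nu)\ge\nu g(\eta)/\eta$ for $\nu\ge\eta$. So we can choose
$\lambda$ large enough that $\xi_y+\lambda g(\nu(\xi))\ge1$ for all $y$ whenever
$\nu(\xi)>\eta$. Then $L_y$ is nonnegative, convex and $C^\infty$, with Lipschitz
gradient. Each $\ip{a_F}\xi=\ip{Aa_F}v$ is a linear function of a single
$\Pi_iv$. The coordinate $\xi_y$ is a linear combination of these functions,
since the $a_F$ span $Z$. Hence $L$ is decomposable.

\textbf{Step 3: The bound.}
By homogeneity we may assume that $p$ is a probability vector. If
$\nu(\xi)>\eta$, comparison with $\xi^1=0$ shows that the surrogate regret is at
least $1$, while the target regret is at most $1$.

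Now let $\nu(\xi)\le\eta$, let $r$ be the decoded label, and let $j$ be optimal
at $p$. Fix $\epsilon\in(0,1]$ with $\epsilon\max_{F,r'}|s_F(\xi^{r'})|\le\eta$,
and put $\xi'=\xi+\epsilon(\xi^j-\xi^r)$. Since $s_F(\xi^j)\le0$, we have
$s_F(\xi')\le s_F(\xi)-\epsilon s_F(\xi^r)$. If $s_F(\xi)\ge-\eta$, the right
side equals $s_F(\xi)$. Otherwise it is negative. So no term $g(s_F)$ increases,
and the surrogate regret is at least $\ip p{\xi-\xi'}=\epsilon R_\ell(r,p)$. Thus
(ii) holds with $c=1/\epsilon$, and Theorem~\ref{thm:facets} is proved.
\end{proof}

\subsection{Pairwise Losses and Hamiltonian Cycles}
\label{sec:graphs}

Let $\cG$ be a family of subsets of $\cY$, each of size at least two. A
\emph{$\cG$-loss} is a nonnegative loss of the form
$L_y(v)=\sum_{S\in\cG}f_{y,S}(v)$, where $v=h(x,\cdot)$ and each $f_{y,S}$ is a
finite convex function that depends only on the margins $v_i-v_j$ with
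$i,j\in S$. If all the sets have size two, then $\cG$ is a graph and we call the
loss \emph{pairwise}. Two labels are \emph{adjacent} if some $S\in\cG$ contains
both, and $\cG$ is \emph{connected} if this adjacency graph is connected.

A \emph{tour} of $\cG$ assigns to each label $j$ a set $S_j\in\cG$ that contains
$j$, with repetitions allowed, so that the directed graph with arcs $j\to i$ for
$i\in S_j\setminus\{j\}$ is strongly connected. A strongly connected directed
graph with all out-degrees equal to one is a single cycle. Hence a graph on
$n\ge3$ vertices has a tour if and only if it is Hamiltonian.

\begin{theorem}[Optimal rate for each set of comparisons]
\label{thm:graphs}
Take the zero-one target, and let $\cH$ be complete.
\begin{itemize}
\item[(a)] If $\cG$ has a tour, then some $C^\infty$ $\cG$-loss has the bound
$\Gamma(\epsilon)=\epsilon$ under $\argmax$ decoding.
\item[(b)] If $\cG$ is connected and has no tour, then every $\cG$-loss has at
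best a square-root rate, under every decoder. Some $C^\infty$ $\cG$-loss has the
bound $\Gamma(\epsilon)=\sqrt{(n-1)\epsilon}$ under $\argmax$ decoding.
\item[(c)] If $\cG$ is not connected, then no $\cG$-loss has a bound with
$\Gamma(\epsilon)\to0$ as $\epsilon\downarrow0$, under any decoder.
\end{itemize}
In particular, for $n\ge3$, a graph supports a convex pairwise loss with a linear
bound if and only if it is Hamiltonian.
\end{theorem}

\begin{proof}
\textbf{Step 1: Upper bounds.}
Given a tour, let row $j$ of $Q$ be uniform on $S_j\setminus\{j\}$. Then $Q$ is
irreducible, and $L^Q$ with $\psi=\psi_\infty$ is a $C^\infty$ $\cG$-loss.
Theorem~\ref{thm:cycle} gives (a).

If $\cG$ is connected, take $L_y(v)=\sum(v_i-v_j+\ell(i,y)-\ell(j,y))^2$, where
the sum is over adjacent pairs $\{i,j\}$. Put $c_j=\E[\ell(j,y)\mid x]$ and
$b=v+c$. The conditional regret is $\sum(b_i-b_j)^2$. If $r$ maximizes $v$ and
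$k$ minimizes $c$, then $b_r-b_k\ge c_r-c_k$. The Cauchy--Schwarz inequality
along a path from $r$ to $k$ shows that the conditional regret is at least
$(c_r-c_k)^2/(n-1)$. Jensen's inequality then gives the upper bound in (b).

\textbf{Step 2: Reduction to the facet criterion.}
For the lower bounds we may restrict the scores to $V=\one^\perp$. A $\cG$-loss
is decomposable with respect to the subspaces
$U_S=\{v\in\one^\perp:v_j=0\text{ for }j\notin S\}$. For the zero-one target,
$\ell_r=\one-e_r$, $Z=\one^\perp$ and $u=\one/n$. The polytope $P$ is a simplex,
with inner normals $u-e_k$ for $k\in\cY$.

If $\cG$ is not connected, then $L$ is invariant along the centered indicator
vector of a component. So $\ip uL$ is not coercive on $V$, and
Lemma~\ref{lem:certificate}(b) shows that $T(t)=0$ for some $t>0$. This proves
(c).

Now suppose that $T(t)$ is not $O(t^2)$, and put $w_k=W_0e_k=-W_0(u-e_k)$. By
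Proposition~\ref{prop:rigidity}, each $w_k$ is supported on some set
$S'_k\in\cG$. Since $\ker W_0=\R\one$, any $n-1$ of the vectors $w_k$ are
linearly independent.

\textbf{Step 3: Extracting a tour.}
Let $I$ be a nonempty proper subset of $\cY$. The independent vectors
$(w_k)_{k\in I}$ have zero coordinate sum and are supported on
$\bigcup_{k\in I}S'_k$. Therefore
\begin{equation}
\label{eq:hall}
\Bigl|\bigcup_{k\in I}S'_k\Bigr|\ge|I|+1.
\end{equation}
In particular, the $n$ sets together cover $\cY$. By Hall's marriage theorem they
can be renumbered as $S_1,\dots,S_n$ with $j\in S_j$. If the resulting directed
graph were not strongly connected, some nonempty proper subset $I$ would have no
outgoing arc. Then $\bigcup_{j\in I}S_j=I$, which contradicts \eqref{eq:hall}. So
$\cG$ has a tour, and the lower bound in (b) follows.
\end{proof}

The complete graph is Hamiltonian, so Theorem~\ref{thm:graphs} does not by itself
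exclude sum losses. They are excluded by their symmetry. Let a permutation $\tau$
of $\cY$ act on scores by $(\tau v)_{\tau(j)}=v_j$. A loss is
\emph{label-symmetric} if $L_{\tau(y)}(\tau v)=L_y(v)$ for all $\tau$, $y$
and $v$.

\begin{corollary}
\label{cor:symmetric}
Take the zero-one target, and let $\cH$ be complete. If $\cY\notin\cG$, then every
label-symmetric $\cG$-loss has at best a square-root rate, under every decoder.
For $n\ge3$, this applies to the sum loss with any convex base
$\phi\colon\R\to\R_+$, and hence to every linear-core sum loss.
\end{corollary}

\begin{proof}
Suppose that $T(t)$ is not $O(t^2)$, and let $w_k=W_0e_k$ as above. By symmetry,
$\tau W_0\tau^{-1}$ is a certificate at $u$, so it equals $W_0$ by
Lemma~\ref{lem:certificate}(c). Thus the nonzero vector $w_k\in\one^\perp$ is
fixed by every permutation that fixes $k$. It is therefore a multiple of
$e_k-\one/n$, and its support is all of $\cY$. Since $w_k$ is supported on a
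member of $\cG$, we get $\cY\in\cG$.
\end{proof}

The condition $\cY\notin\cG$ is needed. With $Q_{ji}=1/n$, the loss $L^Q$ is
label-symmetric and has a linear bound.

\section{Structured Prediction}
\label{sec:struct}

Theorem~\ref{thm:cycle} applies to any structured target when $\cH$ is complete.
Completeness, however, asks for a free score for each of exponentially many
outputs, and chain models and other factor-graph models do not have this. We now
remove the assumption for targets that add over positions.

\subsection{Convexity and Smoothness}

Let $\cY=\Sigma^k$ with $|\Sigma|=m\ge2$, and let
\[
\ell(y',y)=\sum_{i=1}^k\ell^{(i)}(y'_i,y),\qquad\ell^{(i)}\ge0.
\]
The Hamming loss has $\ell^{(i)}(a,y)=\frac1k1_{a\ne y_i}$. Let $\sigma$ be a
permutation of $\Sigma$ with a single cycle, and let $\sigma_i$ apply it at
position $i$. Choose $\rho\ge1$ such that each margin
\[
\mu_i(y')=h(x,y')-h(x,\sigma_iy'),\qquad h\in\cH,\ x\in\cX,
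\]
depends on at most $\rho$ coordinates of $y'$ other than $y'_i$. One can always
take $\rho=k$, and one can take $\rho=2$ for a chain. Put $\alpha=2\rho\log m$.
With $y'$ uniform on $\cY$, define
\[
z_{i,a}=\frac1\alpha\log\E\bigl[e^{\alpha\mu_i(y')}\bigm|y'_i=a\bigr],\qquad
L^{\rm str}(h,x,y)=2\sum_{i=1}^k\sum_{a\in\Sigma}\ell^{(i)}(a,y)\,\psi(z_{i,a}).
\]

\begin{proposition}
The loss $L^{\rm str}$ is convex in $h(x,\cdot)$, and it is $C^\infty$ if $\psi$
is. Suppose that $h(x,\cdot)$ is given as a sum of unary factors and of pairwise
factors on an edge set $E$. Then $L^{\rm str}$ can be evaluated in
$O(km+|E|m^2)$ operations. For a chain with one shared transition matrix,
$O(km+m^2)$ operations suffice.
\end{proposition}

\begin{proof}
Each $z_{i,a}$ is a scaled log-sum-exp of linear functions of the scores, so it
is convex and $C^\infty$. The function $\psi$ is convex and nondecreasing, which
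gives the first claim. Given $y'_i=a$, the margin $\mu_i(y')$ is a constant plus
one independent term for each neighbor of $i$. So the expectation factors, and
each pair of a directed edge and a symbol $a$ contributes an average of $m$
numbers. With a shared transition matrix, these averages do not depend on $i$.
\end{proof}

\subsection{Linear \texorpdfstring{$\cH$}{H}-Consistency Bound}

\begin{theorem}[Linear bound without completeness]
\label{thm:struct}
Suppose that, for each $x$, the set $\cH(x)$ contains every additive score
$y'\mapsto\sum_iv_i(y'_i)$. Then, for every core function, every distribution and
every $h\in\cH$,
\[
\cR_\tar(h)\le\cR_{L^{\rm str}}(h).
\]
The same holds if $\hh(x)$ is any output whose score is not increased by any of
$\sigma_1,\dots,\sigma_k$.
\end{theorem}

\begin{proof}
Fix $x$. Put $r=\hh(x)$, $c_{i,a}=\E[\ell^{(i)}(a,y)\mid x]$ and
$J_i(z)=\sum_ac_{i,a}\psi(z_a)$.

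\textbf{Step 1: Two inequalities for the margins.}
The map $\sigma_i$ is a bijection of $\cY$, so $\E[\mu_i(y')]=0$. Jensen's
inequality gives $\sum_az_{i,a}\ge m\E[\mu_i(y')]=0$. Next, $\mu_i(r)\ge0$. Given
$y'_i=r_i$, we have $\mu_i(y')=\mu_i(r)$ with probability at least $m^{-\rho}$.
Hence $z_{i,r_i}\ge-\rho(\log m)/\alpha=-\frac12$.

\textbf{Step 2: Comparison with additive scores.}
An additive score has $z_{i,a}=v_i(a)-v_i(\sigma(a))$. These margins range over
all zero-sum vectors, independently for each $i$. Thus
$\cC^*_{L^{\rm str}}(\cH,x)\le2\sum_i\inf_{\one^\perp}J_i$.

\textbf{Step 3: Conclusion.}
Apply Lemma~\ref{lem:exchange} at each position. The conditional regret of
$L^{\rm str}$ is at least
\[
2\sum_i(1+z_{i,r_i})\bigl(c_{i,r_i}-\min_ac_{i,a}\bigr)
\ge\sum_i\bigl(c_{i,r_i}-\min_ac_{i,a}\bigr).
\]
The right side is the target regret of $r$ against the best output in $\cY$,
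which is at least the conditional regret of $\tar$. Take expectations over $x$.
\end{proof}

No exponential factor is hidden in the scale of the loss. For the Hamming target,
$L^{\rm str}$ equals $2(m-1)\psi(0)$ at $h=0$, for every length $k$.

\begin{remark}[Some targets need exponentially many terms]
Consider rankings of $k$ items under the Spearman loss, which is proportional to
the squared distance between rank vectors. Here $d=k-1$, and $P$ is an affine
copy of the permutohedron, whose facet normals lie on $2^{k-1}-1$ distinct lines.
Use one score per item, modulo a common shift. By Theorem~\ref{thm:facets}, a
nonnegative sum of convex functions of single linear forms needs at least
$2^{k-1}-1$ different forms to improve on the square-root rate, and this number
suffices for a linear rate. In particular, the $\binom k2$ differences of item
scores do not suffice when $k\ge4$.
\end{remark}

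\section{Related Work and Discussion}
\label{sec:related}

\paragraph{Smooth losses with linear rates.}
\citet{cao2025} proved that every discrete target has a smooth convex surrogate
with a linear bound, using an infimal convolution and a decoder derived from it.
Linear cores, and the aim of combining them with pairwise sampling and $\argmax$
decoding, are due to \citet{mohri2026}. Theorem~\ref{thm:cycle} proves the
inequality that they state, for a different loss, and
Corollary~\ref{cor:symmetric} shows that no other convex base would have saved
the sum loss. Our results do not affect their binary bounds.

\paragraph{Constrained losses.}
With $Q_{ji}=1/n$, the loss $L^Q$ is the cost-sensitive loss of \citet{lee2004}
applied to centered scores. Its calibration has been studied by
\citet{zhang2004}, \citet{pires2013} and \citet{pires2016}. Linear bounds for its
hinge version and for related polyhedral losses appear in \citet{duchi2018},
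\citet{tan2020} and \citet{awasthi2022b}. The new observation in
Section~\ref{sec:multi} is that margins along a cycle can replace centered
scores, since they also sum to zero and are nonnegative at the predicted label.
The quadratic loss in Theorem~\ref{thm:graphs}(b) is a graph version of the
quadratic surrogates of \citet{ramaswamy2016} and \citet{osokin2017}. The use of
single-position changes in Section~\ref{sec:struct} is in the spirit of
pseudo-likelihood \citep{besag1975}.

\paragraph{Square-root lower bounds.}
\citet{frongillo2021} prove a square-root lower bound for locally strongly convex
losses with locally Lipschitz gradient. \citet{mao2024} prove one for smooth
margin-based, comp-sum and constrained losses with positive curvature. Like them,
we perturb a distribution at which predictions tie. Their curvature assumptions
exclude polyhedral losses and linear cores. Proposition~\ref{prop:rigidity} makes
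no such assumption. It obtains a quadratic estimate along one ray from
almost-everywhere differentiability, and the decomposition of the loss carries
that estimate to a direction that breaks the tie.

\paragraph{Limitations.}
The lower bounds concern $d$ free scores. In multi-class classification this
means one score per label, with the loss depending only on margins. We make no
claim about models with additional outputs. The constant in a linear bound
depends on the normalization of the loss (Remark~\ref{rem:sampling}), and the
optimal scores of the cycle surrogate can spread over a range of order $n$. As
usual, the bounds include minimizability gaps. We have not studied how the choice
of cycle affects these gaps or the empirical performance of the loss.

\section{Conclusion}

Explicit smooth pairwise losses can have linear $\cH$-consistency bounds for any
number of labels and any target. For the zero-one loss with $n\ge3$, such a loss
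must break the symmetry between labels, and its comparisons must contain a
Hamiltonian cycle. If either condition fails, the square-root rate is the best
possible. The cycle surrogate meets both conditions with the fewest possible
comparisons, and for Hamming-type targets its guarantee extends to factor-graph
models.

\end{document}
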